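\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[inner=2.5cm,outer=2cm]{geometry}
\usepackage{algorithm}
\newcommand{\CC}{C_{CVRP}}
\newcommand{\CB}{C_{LBCVRP}}
\newcommand{\tour}{\mathrm{tour}}
\newcommand{\sy}[1]{\mathsf{#1}}
\begin{document}

\title{Tight Bounds for Exact Load Balancing in the Capacitated Vehicle Routing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the load balanced capacitated vehicle routing problem with unequal integer demands, a fixed fleet and vehicle capacity $Q$. Fallah, Didehvar and Rahmati give constant factors for the traveling cost when the balance is relaxed by a factor of $4$. We determine how far the cost factor must grow when the balance is not relaxed.

In the worst case, the cheapest balanced solution costs $\Theta(Q)$ times as much as the cheapest solution with the same fleet. If the distances from the depot to the clients agree within a factor of two, the worst ratio is $\Theta(Q^{1/3})$, both in general metrics and on trees. Under the same assumption it is $\Theta(Q^{1/5})$ in the Euclidean plane, and $\Theta(Q^{(p-1)/(3p-1)})$ in every fixed dimension $p\ge2$.

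The same exponents govern approximation when one balanced allocation of the clients is supplied with the input. A polynomial-time algorithm then attains each bound without changing the load of any vehicle, and no smaller exponent can be attained unless $P=NP$.

\keywords{Capacitated Vehicle Routing Problem \and Load Balancing \and Price of Fairness \and Hardness of Approximation \and Subset Sums}
\end{abstract}

\section{Introduction}
\subsection{Problem definition}
In the capacitated vehicle routing problem (CVRP), vehicles of capacity $Q$ leave a depot and serve clients with integer demands. Every client is served by one vehicle, and the total length of the tours is minimized. The load balanced version (LBCVRP) fixes the number $K$ of vehicles and admits only those solutions in which the ratio of the largest load to the smallest is minimum.

Fallah, Didehvar and Rahmati \cite{FDR} gave the first approximation algorithms for this problem. For equal demands they work in two steps: they compute the balanced loads, and then they cut a salesman tour into pieces with exactly these loads. The ratio is $3-\frac{3}{2Q}$, and a separate algorithm gives $2$ on trees. For unequal demands the first step is NP-hard. There they relax the balance by a factor of $4$ and state cost factors of $4.5-\frac3Q$ in general metrics and $3$ on trees. The analysis of these two cost factors uses only lower bounds that are valid for the CVRP without any balance condition.

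This suggests two questions. Does a balanced solution of cost comparable to the CVRP optimum always exist? And is the first step the only obstacle, so that a constant ratio becomes possible once a balanced allocation of the clients is handed to us? Both answers are negative, and we find the exact exponent of $Q$ in each.

\subsection{Our results}
Let $\Delta$ be the ratio of the largest to the smallest distance between the depot and a client. We consider three classes of instances, each with an exponent $\kappa$.

\begin{center}
\begin{tabular}{llll}
\hline
Class & Instances & $\kappa$ & Lower bounds hold on\\
\hline
$\mathcal A$ & any metric, any $\Delta$ & $1$ & a line\\
$\mathcal B$ & any metric, $\Delta\le2$ & $1/3$ & a star with unit edges\\
$\mathcal E_p$ & Euclidean $\mathbb R^p$, $p\ge2$ fixed, $\Delta\le2$ & $(p-1)/(3p-1)$ & a grid\\
\hline
\end{tabular}
\end{center}

For each class we prove the following.
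\begin{itemize}
\item For every large $Q$ there is an instance in which every balanced solution costs $\Omega(Q^\kappa)$ times the CVRP optimum (Theorem \ref{th:price}).
\item For every fixed $0<\delta<\kappa$, it is NP-hard to approximate the cheapest balanced solution within $Q^{\kappa-\delta}$, even if a solution with equal loads is given (Theorem \ref{th:hard}).
\item Any given solution can be turned in polynomial time into one with exactly the same loads, whose cost is $O(Q^\kappa)$ times the CVRP optimum for the same fleet (Lemma \ref{lem:lb} and Theorem \ref{th:alg}).
\end{itemize}
The first result also shows that, if the balance factor $4$ is replaced by $1+\epsilon$, no cost factor better than $\Omega(\epsilon^{-\kappa})$ holds against the CVRP optimum.

In class $\mathcal A$ the worst ratio has a simple cause: balance can force every vehicle to visit one remote place. The condition $\Delta\le2$ excludes this, and what remains is an arithmetic obstacle. The exponent $1/3$ arises as follows. A vehicle carries at most $Q/D$ clients of demand above $D$. The clients of demand at most $D$ can be rearranged, with all loads preserved, at a loss of only $O(\sqrt D)$. The two bounds meet at $D=Q^{2/3}$.

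\subsection{Related works}
With an unlimited fleet, the CVRP has constant-factor algorithms \cite{HR,AG,BTV}. The best ratio we know of for unequal demands is $5/2$, due to Wang \cite{Wang}, and $3/2+\epsilon$ is tight on trees \cite{MZ}. These algorithms control neither the number of tours nor their loads.

The loss caused by a fairness requirement was studied in general by Bertsimas et al. \cite{BFT}. For routing, Matl et al. \cite{MHV1,MHV2} survey equity objectives and measure their cost experimentally, and Bertazzi et al. \cite{BGW} give worst-case bounds between min-max and min-sum route lengths. Twigg and Xavier \cite{TX} study packings that keep related items in few bins, but they allow additional bins. We know of no earlier tight bound for exact loads with unequal demands.

Our algorithm uses arithmetic progressions in subset sums. S\'ark\"ozy \cite{Sar}, Szemer\'edi and Vu \cite{SV}, and Conlon, Fox and Pham \cite{CFP} showed that about $\sqrt D$ distinct integers in $\{1,\dots,D\}$ produce a long progression. Lemma \ref{lem:dense} is a variant of their results for multisets, which we prove in full. Its method, growing the set of sums and bounding its almost periods, goes back to Erd\H{o}s and Heilbronn \cite{EH} and is central in \cite{CFP}. Discarding a few items to pass to a larger common divisor is familiar from dense subset sum algorithms \cite{BW}. Our examples use a short interval of large integers, a standard extremal example in this area. The full and empty tokens of Section \ref{sec:hard} follow the actual and dummy elements in the reduction to 4-Partition in \cite{GJ}.

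\medskip
\noindent\textbf{Paper outline.} Section 2 fixes the notation. Section 3 contains the examples and the hardness result. Section 4 gives the matching algorithm, and Section 5 lists what remains open.

\section{Problem Formulation}
An instance has a depot $r$, a set $V$ of $n$ clients with demands $d_v\in\{1,\dots,Q\}$, a fleet size $K$, and symmetric costs $c_{uv}\ge0$ that satisfy the triangle inequality. Several clients may share a location. As in \cite{FDR}, a \emph{solution} is a partition of $V$ into exactly $K$ nonempty sets, each of load at most $Q$, together with a tour through $r$ for each set. We consider only instances that have a solution.

The load of $X\subseteq V$ is $d(X)=\sum_{v\in X}d_v$. We write $\tour(X)$ for the least cost of a tour through $X\cup\{r\}$. This function is monotone and subadditive. Let $R=\max_v c_{rv}$ and $\Delta=R/\min_v c_{rv}$. Logarithms are to base $2$. Hidden constants may depend on the dimension $p$.

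\subsection{Balance Criteria}
A solution is \emph{balanced} if the ratio of its largest load to its smallest load is minimum among all solutions. It is \emph{perfect} if all its loads are equal. When a perfect solution exists, the balanced solutions are exactly the perfect ones. Since loads are integers not exceeding $Q$, a solution whose ratio is at most $1+1/Q$ is perfect.

Let $\CC$ be the least cost of a solution and $\CB$ the least cost of a balanced solution. The \emph{price of balance} of a class, as a function of $Q$, is the supremum of $\CB/\CC$ over its instances with capacity $Q$ and $\CC>0$.

Our algorithm preserves every load, and all our hard instances have perfect solutions. So the results are the same if balance is measured by the range of the loads, by their sum of squares, or by the lexicographic order of \cite{FDR}.

\subsection{Bounds on the Traveling Cost}
The following bounds are standard; the third is from \cite{HR}.

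\begin{lemma}\label{lem:lb}
$\CC\ge\max\{\tour(V),\ 2K\min_v c_{rv},\ \frac2Q\sum_v d_vc_{rv}\}$. Every solution costs at most $Q\cdot\CC$.
\end{lemma}
\begin{proof}
The first bound follows from subadditivity. A tour that serves $v$ costs at least $2c_{rv}$, which gives the second. Averaging this inequality over the clients of a tour, with weights $d_v$, gives the third. Finally, any solution costs at most $2\sum_v c_{rv}\le2\sum_v d_vc_{rv}$. \qed
\end{proof}

\section{Lower Bounds for the LBCVRP}
\subsection{Rigid Sets of Clients}
Both lower bounds use a set of clients that is expensive to serve with one list of loads, but cheap to serve when these loads are added in pairs.

\begin{lemma}\label{lem:rigid}
Let $k\ge2$ be even. Put $N=k$ for the classes $\mathcal A$ and $\mathcal B$, and $N=k^{p-1}$ for $\mathcal E_p$. In time polynomial in $N$ one can construct a depot and a set $X$ of clients, placed as the class requires, and positive integers $t_1,\dots,t_N$, with the following properties.
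\begin{itemize}
\item[(R1)] $X$ has a partition into sets of loads $t_1,\dots,t_N$. In every such partition, each set has tour cost $\Omega(N)$.
\item[(R2)] $X$ has a partition into sets of loads $t_i+t_{N+1-i}$, $1\le i\le N/2$, whose tour costs add up to $O(N)$.
\item[(R3)] $T:=\max_i t_i=O(N^{1/\kappa})$, and some client $o\in X$ has $c_{ro}=O(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Class $\mathcal A$.} On a line, put the depot at $0$, put $N^2/2$ clients of demand $2$ at the point $1$, and put $N$ clients of demand $1$ at the point $N$. Let $t_i=N+1$ for all $i$. Sets with $N/2$ near clients and one far client give the partition in (R1). As $t_i$ is odd, every set of load $t_i$ contains a far client. For (R2), put all far clients in one set and complete every set to load $2N+2$ with near clients. Property (R3) is immediate.

\textbf{Classes $\mathcal B$ and $\mathcal E_p$.} We choose $m$ sites and divide them into $N$ blocks of $m/N$ sites.
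\begin{itemize}
\item For $\mathcal B$, the sites are the $m=N$ leaves of a star with center $r$ and unit edges. Each leaf is a block.
\item For $\mathcal E_p$, the sites are the $m=k^p$ points of $\{\frac1k,\frac2k,\dots,1\}^p$. The blocks are the grid lines parallel to the first axis, and $r=(-p,0,\dots,0)$. Every site is at distance at least $p$ from $r$ and the grid has diameter less than $p$, so $\Delta\le2$.
\end{itemize}
In both cases a tour through one block costs $O(1)$. A tour through all sites costs $\Omega(N)$; in the grid its cost is at least $(m-1)/k$.

Let $s=mN$. At each site put $N$ clients, with demands $s+1,\dots,s+N$, and let $t_i=m(s+i)$. Then $T=m(m+1)N$, which is $O(N^3)$ for the star and $O(k^{3p-1})$ for the grid. This proves (R3). Every block has load $m(s+\frac{N+1}2)=\frac12(t_i+t_{N+1-i})$, so pairing the blocks proves (R2).

The clients of demand $s+i$ have load $t_i$ and occupy all sites. For (R1) it suffices to show that there is no other partition with these loads. Any $m+1$ clients have load greater than $(m+1)s=t_N$. Hence every set has at most $m$ clients, and so exactly $m$, because $|X|=mN$. The set of load $t_1$ must then consist of the $m$ clients of the smallest demand. Removing it and repeating the argument determines all the sets. \qed
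\end{proof}

\subsection{The Price of Balance}
\begin{theorem}\label{th:price}
For each of the classes $\mathcal A$, $\mathcal B$, $\mathcal E_p$ and every sufficiently large $Q$, there is an instance with capacity $Q$ that has a perfect solution, and in which every perfect solution costs $\Omega(Q^\kappa)\,\CC$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:rigid} with the largest even $k$ for which $4T\le Q$. By (R3) applied to $k+2$, we have $N=\Omega(Q^\kappa)$. Let $K=N$. At the location of $o$, add clients $h_1,\dots,h_N$, where $h_i$ has demand $3T-t_i$.

The total demand is $3TN$, and any two of the new clients have load at least $4T$. Thus a solution is perfect exactly when the $h_i$ are in different vehicles and the vehicle of $h_i$ takes load $t_i$ from $X$. By (R1) such solutions exist, and all of them cost $\Omega(N^2)$.

Now give vehicle $i$ the client $h_i$ and, if $i\le N/2$, also the $i$th set of (R2). Every load is at most $4T\le Q$. The cost is $O(N)$, so $\CC=O(N)$. \qed
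\end{proof}

\noindent\textbf{Remark.} For small $\epsilon>0$ take $Q=\lfloor1/\epsilon\rfloor$. Every solution with load ratio at most $1+\epsilon$ is then perfect, and so it costs $\Omega(\epsilon^{-\kappa})\,\CC$. The bound also holds against the CVRP optimum with an unlimited fleet, which is no larger than $\CC$.

\subsection{Complexity Analysis}\label{sec:hard}
Theorem \ref{th:price} does not exclude a good approximation of $\CB$ itself. To exclude it, we build an instance in which the gaps $t_1,\dots,t_N$ left for $X$ can be joined in pairs if and only if an NP-hard problem has a solution. The demands may grow only by a factor $N^{\delta'}$ for a small $\delta'$. So one small hard instance has to control all $N$ gaps, and we arrange this by repeated doubling.

We reduce from Exact Cover by 3-Sets \cite{GJ}. The input is a family $\mathcal F$ of triples in $\{1,\dots,\omega\}$, where $\omega\ge3$ is a multiple of $3$. The question is whether $\omega/3$ of the triples cover all elements. Let $N=2^{q+1}$ with $q\ge1$.

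We introduce weighted \emph{symbols}. The symbols $\sy f,\sy e_1,\dots,\sy e_\omega$ have weight $1$, the symbol $\sy g$ has weight $3$, and $\sy u_i$ has weight $i$ for $2\le i\le\omega$. The symbols $\sy y_1,\dots,\sy y_{q+1}$ have weight $\omega$, and $\sy z_0,\dots,\sy z_{q-1}$ have weight $2\omega$. We also write $\sy u_1=\sy e_1$ and $\sy y_0=\sy u_\omega$. Take the following \emph{rules}, each in the stated number of \emph{copies}.
\[
\begin{array}{clll}
\text{Type}&\text{Rule}&\text{Copies}&\text{Range}\\
1&3\sy f\to\sy g&\omega/3&\\
2&\sy g\to\sy e_a+\sy e_b+\sy e_c&1&\{a,b,c\}\in\mathcal F\\
3&\sy u_{i-1}+\sy e_i\to\sy u_i&1&2\le i\le\omega\\
4&\sy y_j+\omega\sy f\to\sy z_j&2^j&0\le j<q\\
5&\sy z_j\to2\sy y_{j+1}&2^j&0\le j<q\\
6&\sy y_q\to\sy y_{q+1}&N/2&\\
7&\sy y_{q+1}\to\omega\sy f&N/2&
\end{array}
\]
A coefficient denotes repeated occurrences of a symbol. The two sides of a rule have the same weight and no common symbol, and at least one side is a single occurrence. A rule has at most four different symbols and at most $\omega+2$ occurrences. Call a set of copies \emph{closed} if every symbol occurs equally often on its left sides and on its right sides.

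\begin{lemma}\label{lem:closed}
If $\mathcal F$ has an exact cover, some closed set contains all copies of types 6 and 7. Otherwise, no closed set contains any of them.
\end{lemma}
\begin{proof}
Given an exact cover, take all copies except those of type 2 outside the cover. Then $\sy f$ occurs $\omega+\omega(2^q-1)$ times on the left and $\omega2^q$ times on the right. Equality for the other symbols is read off the table.

Conversely, let a closed set contain a copy of type 6 or 7. By the count of $\sy y_{q+1}$, it contains one of type 6. Following types 5 and 4 backwards, we find that $\sy y_q,\sy y_{q-1},\dots,\sy y_0$ all occur on left sides. Hence the set contains every copy of type 3, and every $\sy e_i$ occurs on a left side. So its copies of type 2 cover all elements. By the count of $\sy g$, there are at most $\omega/3$ of them. \qed
\end{proof}

\begin{theorem}\label{th:hard}
Fix one of the classes $\mathcal A$, $\mathcal B$, $\mathcal E_p$ and a number $0<\delta<\kappa$. Unless $P=NP$, no polynomial-time algorithm, given an instance of the class together with a perfect solution, always finds a balanced solution of cost at most $Q^{\kappa-\delta}\,\CB$. This holds even when $Q$ is polynomially bounded in $n$.
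\end{theorem}
\begin{proof}
Let $\nu=\omega+|\mathcal F|$, and let $b$ be a large constant, chosen at the end. Apply Lemma \ref{lem:rigid} with $k$ a power of two such that $N=\Theta(\nu^b)$, and form the rules for this $N$. Number the symbols $1,\dots,E$ and identify each symbol with its number. Here $E=O(\nu+\log N)$. Put $M=(\omega+2)E^8$.

\textbf{The instance.} The fleet size $K$ is the number of copies, so $K=O(N)$. For each copy $\rho$ we create one \emph{header}, and one \emph{token} for each occurrence of a symbol in $\rho$. Tokens from the left side are \emph{full}, and tokens from the right side are \emph{empty}. The clients are the headers and the tokens, all at the location of $o$, together with $X$.

Each client receives a vector of twelve coordinates. In the table, $w(e)$ is the weight of the symbol $e$, $w(\rho)$ is the weight of one side of $\rho$, and the sum runs over all occurrences in $\rho$.
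\[
\begin{array}{l|c|c|c|c}
&\text{first}&\text{nine coordinates, }0\le j\le8&\text{weight}&\text{last}\\
\hline
\text{header of }\rho&1&M-\sum_{e\in\rho}e^j&M-w(\rho)&2T\\
\text{full token of }e&0&e^j&w(e)&0\\
\text{empty token of }e&0&e^j&0&0\\
v\in X&0&0&0&d_v\\
\hline
\text{target}&1&M&M&2T
\end{array}
\]
We change the last coordinate in two steps. First, set it to $T$ for all headers of types 6 and 7 and for all tokens of $\sy y_{q+1}$. Second, \emph{mark} the $N/2$ empty tokens of $\sy y_{q+1}$ with $t_1,\dots,t_{N/2}$ and the headers of type 7 with $t_{N/2+1},\dots,t_N$, and subtract from each of these clients' last coordinate its mark.

All coordinates are nonnegative. Before the marking, a header and its own tokens add up to the target. The marks total $d(X)$. Therefore all the vectors add up to $K$ times the target.

The demand of a client is its vector read as a mixed-radix number, where the radix of a coordinate is its target plus one and the last coordinate is the least significant. The clients of $X$ keep their demands. The target has the value
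\[
L=2(M+1)^{10}(2T+1)-1,
\]
and we set $Q=2L$.

Give each vehicle one header and the tokens created with it. The vehicles of types 6 and 7 then fall short of $L$ by $t_1,\dots,t_N$, and the others have load $L$. Filling these gaps by (R1) gives a perfect solution, which we supply with the instance.

\textbf{Structure of perfect solutions.} In any perfect solution, the vectors in each vehicle add up to the target. We check this coordinate by coordinate, starting with the most significant. Suppose that the earlier coordinates agree with the target in all vehicles. No vehicle exceeds the target in the current coordinate, since its load would then exceed $L$. The total is $K$ times the target, so equality holds in every vehicle.

Thus each vehicle contains exactly one header, say that of $\rho$. Every polynomial of degree at most $8$ has the same sum over the symbols of the vehicle's tokens as over the occurrences in $\rho$. Apply this to $\prod_e(x-e)^2$, with the product taken over the at most four different symbols of $\rho$. It shows that the vehicle has no token of any other symbol. Lagrange interpolation on the symbols of $\rho$ then shows that the multiplicities agree as well.

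The full tokens in the vehicle have total weight $w(\rho)$. One side of $\rho$ is a single occurrence of weight $w(\rho)$. If its token is full, all the other tokens are empty; if it is empty, all the others are full. So the full tokens correspond exactly to the left side, and we call $\rho$ \emph{idle}, or exactly to the right side, and we call $\rho$ \emph{active}.

The number of full tokens of a symbol is its number of left occurrences in all copies. It also equals its number of left occurrences in idle copies plus its number of right occurrences in active copies. Hence the active copies form a closed set. Conversely, by the same count, the tokens can be distributed so that any given closed set is the set of active copies.

\textbf{Case 1: there is no exact cover.} By Lemma \ref{lem:closed}, all copies of types 6 and 7 are idle in every perfect solution. So the marked tokens lie in the vehicles of type 6, one in each, and the $N$ marks lie in different vehicles. The last coordinate now shows that $X$ is divided into sets of loads $t_1,\dots,t_N$. By (R1), $\CB=\Omega(N^2)$.

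\textbf{Case 2: there is an exact cover.} Distribute the tokens according to the closed set of Lemma \ref{lem:closed}. Each vehicle of type 7 takes one empty token of $\sy y_{q+1}$, and we give the token marked $t_i$ to the header marked $t_{N+1-i}$. These vehicles fall short of $L$ by $t_i+t_{N+1-i}$, and all the others have load $L$. Filling the gaps by (R2) gives $\CB\le2Kc_{ro}+O(N)=O(N)$.

Finally, $M=O(\nu^9)$, so $Q=O(N^{1/\kappa+90/b})$. Choose $b$ with $(\kappa-\delta)(1/\kappa+90/b)<1$. Then $Q^{\kappa-\delta}=o(N)$, and an algorithm with this ratio distinguishes the two cases for all large $\nu$. The construction takes polynomial time, and $Q$ is polynomial in $N\le n$. \qed
\end{proof}

\noindent\textbf{Remark.} The proof also works with $Q=L$, and then every solution is perfect. So the same hardness holds for the CVRP with a fixed fleet and no balance condition, even when a feasible solution is given.

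\section{A Matching Algorithm for the LBCVRP}
We rearrange the clients of a given solution so that each vehicle takes long runs along a salesman tour and only a few scattered clients. If there are few different demands, we can exchange clients of equal demand. If there are many, we set aside small groups of clients whose subset sums correct the error made in cutting the tour.

\subsection{Subset Sums}
For a set $A$ of clients let $\Sigma(A)=\{d(B):B\subseteq A\}$. Put $h(D,N)=\lceil c_0(D/N+\log 2N)\rceil$, where $c_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:dense}
Let $D,N$ be positive integers, let $W=\{-D,\dots,D\}$, and let $Y$ be a set of clients with demands at most $D$. In time polynomial in $|Y|$ and $D$ one can find $A\subseteq Y$ with $|A|\le h(D,N)$ such that at least one of the following holds.
\begin{itemize}
\item[(a)] The clients of $Y\setminus A$ have fewer than $N$ different demands.
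\item[(b)] The demands in $Y\setminus A$ have a common divisor greater than $1$.
\item[(c)] $\Sigma(A)$ contains more than three quarters of some integer translate of $W$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu(t)=(1-\frac1{2D})^{|t|}$. Then $\sum_{t\in\mathbb Z}\mu(t)\le4D$, and $\mu(t+x)\ge\mu(t)/2$ for all $x\in W$. For a finite nonempty set $J\subseteq\mathbb Z$ define
\[
\Phi(J)=\max_{z\in\mathbb Z}\sum_{t\in J}\mu(t-z).
\]
This quantity is invariant under translation and lies between $1$ and $4D$. Every translate of $W$ contains at most $2\Phi(J)$ elements of $J$.

Start with $A=\emptyset$. While none of (a), (b), (c) holds, add the client that increases $\Phi=\Phi(\Sigma(A))$ the most. We show that the increase is at least $\min\{\Phi,N\}/208$. It follows that there are $O(\log2N)$ steps with $\Phi<N$ and $O(D/N)$ further steps. All subset sums lie between $0$ and $|Y|D$, so each step takes polynomial time.

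Let $J$ be a translate of $\Sigma(A)$ for which the maximum is attained at $z=0$, and put
\[
\varphi(x)=\sum_{t\in J,\ t+x\notin J}\mu(t).
\]
Form a graph on $W$ in which two integers are adjacent if they differ by a demand of $Y\setminus A$. As (a) fails, every degree is at least $N$: we can subtract any demand from a nonnegative vertex and add any demand to a negative one.

The graph is connected. Indeed, as (b) fails, every $x\in W$ is a signed sum of these demands, with repetitions allowed. While terms of both signs remain, take a negative term if the partial sum is nonnegative and a positive term otherwise. After that the partial sums move monotonically to $x$. So they all stay in $W$.

Let $P$ consist of the $\min\{|W|,\lceil4\Phi\rceil\}$ vertices nearest to $0$ in the graph, with ties broken arbitrarily. For every $t$ we have $|J\cap(t+P)|\le\frac34|P|$. If $P=W$, this holds because (c) fails; otherwise it holds because $2\Phi\le|P|/2$. Hence $\sum_{x\in P}\varphi(x)\ge|P|\Phi/4$, and some $x\in P$ has $\varphi(x)\ge\Phi/4$.

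Let $0=x_0,x_1,\dots,x_\ell=x$ be a shortest path. Among $x_0,x_3,x_6,\dots$, at least $(\ell-1)/3$ vertices have index at most $\ell-2$. Their neighborhoods are disjoint and lie in $P\setminus\{x\}$. Thus $(\ell-1)N/3\le4\Phi$, that is, $\ell\le1+12\Phi/N$.

If $t\in J$ and $t+x\notin J$, then for some $j$ we have $t+x_{j-1}\in J$ and $t+x_j\notin J$. Since $\mu(t)\le2\mu(t+x_{j-1})$, we get
\[
\varphi(x)\le2\sum_{j=1}^{\ell}\varphi(x_j-x_{j-1}).
\]
So there are $v\in Y\setminus A$ and $y\in\{d_v,-d_v\}$ with $\varphi(y)\ge\Phi/(8\ell)$. For either sign, $\Sigma(A\cup\{v\})$ is a translate of $J\cup(J+y)$. Adding $v$ therefore increases $\Phi$ by at least
\[
\frac{\varphi(y)}2\ge\frac{\Phi N}{16(N+12\Phi)}\ge\frac{\min\{\Phi,N\}}{208}.
\]
\qed
\end{proof}

\subsection{Load Preserving Algorithm}
Algorithm 1 treats clients whose demands agree within a factor of two. An \emph{interval} of a linearly ordered set is a possibly empty set of consecutive elements. Subsets inherit the order.

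\begin{algorithm}[ht]
\caption{Load preserving algorithm}
\textbf{input:} Integers $1\le N\le D$, and an ordered set $X$ of clients with demands in $(D/2,D]$, allocated to $K$ vehicles.\\
\textbf{output:} A new allocation, and a partition of $X$ into possibly empty sets $X_0,X_1,\dots,X_N$.\\
Set $U:=X$, $H:=h(D,N)$, and let all $X_j$ be empty. Repeat the following round.
\begin{enumerate}
\item For each vehicle with fewer than $8H$ clients in $U$, move these clients from $U$ to $X_0$. Stop if $U=\emptyset$.
\item Let $g$ be the greatest common divisor of the demands in $U$, and let $K'$ be the number of vehicles with clients in $U$. Extract disjoint sets from $U$ by applying Lemma \ref{lem:dense} repeatedly to the clients not yet extracted, with demands divided by $g$ and parameters $\lfloor D/g\rfloor$ and $N$. Continue until $2(K'-1)$ sets have been extracted or an extracted set lacks property (c).
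\item If all extracted sets have property (c), reallocate $U$ as in the proof of Lemma \ref{lem:repack}. Add the extracted clients to $X_0$, let $X_1$ be the rest of $U$, and stop.
\item Otherwise move the extracted clients from $U$ to $X_0$. If $U$ now has fewer than $N$ different demands, split it by demand into $X_1,X_2,\dots$, give each vehicle an interval of each $X_j$ with as many clients as it had in $X_j$, and stop.
\end{enumerate}
Clients moved to $X_0$ in steps 1 and 4 keep their vehicle.
\end{algorithm}

\begin{lemma}\label{lem:repack}
Algorithm 1 runs in time polynomial in $|X|$, $K$ and $D$, and it preserves the load of every vehicle. Each vehicle receives an interval of each of $X_1,\dots,X_N$, and
\[
|X_0|=O\big(K(D/N+\log^2 2D)\big).
\]
\end{lemma}
\begin{proof}
If a round does not stop, its last extracted set has property (b), so $g$ at least doubles. Hence there are $O(\log2D)$ rounds, and in round $i=0,1,\dots$ we have $g\ge2^i$. That round extracts $O(K(D/(2^iN)+\log2D))$ clients. Step 1 removes clients of each vehicle at most once, so it contributes at most $8HK$ clients in all. This gives the bound on $|X_0|$. Step 4 clearly preserves the loads. It remains to describe step 3.

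Number the vehicles with clients in $U$ as $1,\dots,K'$. If $K'=1$, nothing needs to change, so let $K'\ge2$. Let $\lambda_i$ be the load of vehicle $i$ within $U$. It is a multiple of $g$, and $\lambda_i>4HD$ by step 1. Join the extracted sets in pairs to form $A_1,\dots,A_{K'-1}$. Then $d(A_i)\le2HD$.

We claim that $\Sigma(A_i)$ contains all multiples of $g$ in some interval $[a_i,a_i+D]$, where $a_i$ is itself a multiple of $g$. Put $D'=\lfloor D/g\rfloor$ and $W=\{-D',\dots,D'\}$. After division by $g$, the subset sums of the two halves of $A_i$ miss fewer than $|W|/4$ points of $z_1+W$ and of $z_2+W$, respectively, for some integers $z_1,z_2$. Each $x\in W$ has at least $D'+1>|W|/2$ representations $x=x_1+x_2$ with $x_1,x_2\in W$. For one of them, neither $z_1+x_1$ nor $z_2+x_2$ is missing. Thus $\Sigma(A_i)\supseteq g(z_1+z_2+W)$, which proves the claim. Note that $0\le a_i\le d(A_i)$.

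Let $Z=U\setminus\bigcup_iA_i$; this will be $X_1$. For $1\le i<K'$ define
\[
\sigma_i=\sum_{j\le i}\lambda_j-\sum_{j<i}d(A_j)-a_i.
\]
These are multiples of $g$, and $0\le\sigma_1\le\dots\le\sigma_{K'-1}\le d(Z)$. Indeed, the bounds above show that each of
\begin{align*}
\sigma_1&=\lambda_1-a_1,\\
\sigma_i-\sigma_{i-1}&=\lambda_i-\big(d(A_{i-1})-a_{i-1}\big)-a_i,\\
d(Z)-\sigma_{K'-1}&=\lambda_{K'}-\big(d(A_{K'-1})-a_{K'-1}\big)
\end{align*}
is nonnegative.

Let $Z_i$ be the longest prefix of $Z$ with load at most $\sigma_i$. Then $\sigma_i-d(Z_i)$ is a multiple of $g$ in $[0,D]$. By the claim there is $B_i\subseteq A_i$ with $d(B_i)=a_i+\sigma_i-d(Z_i)$, and dynamic programming finds it. The sets
\[
U_i=Z_i\cup A_1\cup\dots\cup A_{i-1}\cup B_i\qquad(1\le i<K')
\]
are nested, and $d(U_i)=\lambda_1+\dots+\lambda_i$. Put $U_0=\emptyset$ and $U_{K'}=U$, and give $U_i\setminus U_{i-1}$ to vehicle $i$. This set has load $\lambda_i$ and meets $Z$ in an interval. \qed
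\end{proof}

\subsection{LBCVRP in General and Euclidean Metrics}
Put $\theta=1$ in general metrics and $\theta=1-1/p$ in $\mathbb R^p$, $p\ge2$. Any $m$ clients can be served by one tour of cost
\begin{equation}\label{eq:few}
O(R\,m^\theta).
\end{equation}
For $\theta=1$ this is the triangle inequality. In $\mathbb R^p$ it is the bound of Few \cite{Few}: any $m$ points in a unit cube lie on a path of length $O(m^{1-1/p})$. Doubling a minimum spanning tree finds such a tour in polynomial time. In this subsection
\[
\kappa=\frac{\theta}{2+\theta},
\]
which equals $1/3$ in general metrics and $(p-1)/(3p-1)$ in $\mathbb R^p$.

\begin{algorithm}[ht]
\caption{}
\textbf{input:} An instance and a solution.\\
\textbf{output:} A solution in which every vehicle has the same load as before.
\begin{enumerate}
\item Find a tour $\tau$ through $V\cup\{r\}$ of cost $C(\tau)\le2\,\tour(V)$. Order the clients along $\tau$, starting from $r$.
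\item If $K\le Q^\kappa$, let each vehicle serve its present clients in this order, and stop.
\item Let $D^*$ be the least power of two with $D^*\ge Q^{(1+\theta)/(2+\theta)}$. For $D=1,2,4,\dots,D^*$, run Algorithm 1 on the clients with demands in $(D/2,D]$, with $N=\lceil D^{\theta/(1+\theta)}\rceil$.
\item For each vehicle, return a tour through its clients of at most twice the least cost.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:alg}
Algorithm 2 runs in polynomial time, preserves every load, and returns a solution of cost
\[
O(Q^\kappa)\big(\tour(V)+KR\big)=O(\Delta\,Q^\kappa)\,\CC,
\]
where $\kappa=1/3$ in general metrics and $\kappa=(p-1)/(3p-1)$ in $\mathbb R^p$, $p\ge2$ fixed.
\end{theorem}
\begin{proof}
If the algorithm stops in step 2, the cost is at most $K\,C(\tau)\le2Q^\kappa\,\tour(V)$. Otherwise $Q<K^{1/\kappa}\le n^{1/\kappa}$, so the running time is polynomial. The loads are preserved by Lemma \ref{lem:repack}, and therefore the output is a solution. By subadditivity, it suffices to bound the cost of serving each range of demands separately.

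A vehicle has at most $Q/D^*\le Q^{1/(2+\theta)}$ clients of demand above $D^*$. By (\ref{eq:few}), these clients cost $O(Q^\kappa KR)$ in all.

Now fix $D\le D^*$, with its partition $X_0,\dots,X_N$. The \emph{stops} of a vehicle are its clients in $X_0$ and the first client of each of its nonempty intervals. Let vehicle $i$ have $m_i$ stops. As $\theta\le1$, Lemma \ref{lem:repack} gives
\[
\sum_i m_i\le|X_0|+KN=O\big(KD^{1/(1+\theta)}\big).
\]
By (\ref{eq:few}) and concavity, tours through the stops have total cost
\[
O\Big(R\sum_i m_i^\theta\Big)=O\big(D^{\theta/(1+\theta)}KR\big).
\]
From the first client of an interval, the vehicle walks along $\tau$ to the last client of the interval and back. The intervals of one set $X_j$ use edge-disjoint parts of $\tau$. So these walks cost at most $2N\,C(\tau)$ in all.

The range $(D/2,D]$ therefore costs $O(D^{\theta/(1+\theta)})(\tour(V)+KR)$. The sum over $D$ is geometric, and $(D^*)^{\theta/(1+\theta)}=O(Q^\kappa)$. Lemma \ref{lem:lb} gives the comparison with $\CC$. \qed
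\end{proof}

\begin{corollary}
In each of the classes $\mathcal A$, $\mathcal B$, $\mathcal E_p$, with the exponent $\kappa$ of Section 1.2, the price of balance is $\Theta(Q^\kappa)$. Given one balanced solution, the LBCVRP can be approximated within $O(Q^\kappa)$ in polynomial time. Unless $P=NP$, it cannot be approximated within $Q^{\kappa-\delta}$ for any fixed $0<\delta<\kappa$.
\end{corollary}
\begin{proof}
For the upper bounds, use Lemma \ref{lem:lb} in class $\mathcal A$, and apply Theorem \ref{th:alg} to a balanced solution in the other classes. The result is balanced, and $\CC\le\CB$. The lower bounds are Theorems \ref{th:price} and \ref{th:hard}. \qed
\end{proof}

\section{Conclusion}
For unequal demands, the constant cost factors of \cite{FDR} cannot be kept at exact balance, and the NP-hardness of finding the balanced loads is not the only reason. With a balanced allocation given, the best exponent of $Q$ is $1$ in general. When the depot distances agree within a factor of two, it is $1/3$ in general metrics and on trees, and $1/5$ in the plane. The same exponents give the price of balance up to constant factors.

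Two questions remain open. We have not determined the dependence on $\Delta$ between the bounded and the unrestricted case. Also, when $\Delta\le2$, a perfect solution exists and a load ratio of $1+\epsilon$ is allowed, we proved the lower bound $\Omega(\epsilon^{-1/3})$ on the cost factor against the CVRP optimum. We have not proved a matching upper bound that is independent of $Q$.

\end{document}
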